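\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\rdeg}{rdeg}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimal interpolation bases by degree doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jeannerod, Neiger, Schost and Villard on
the deterministic computation of shifted minimal interpolation bases. The input
consists of $m$ vectors of size $\sigma$ over any field, a shift $s$, and a
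Jordan matrix whose blocks are listed by eigenvalue and sorted by size. With
$\tau=\sigma+|s-\min(s)|$, our algorithm returns an $s$-reduced basis of
relations in $\bigO(m^{\omega-1}\M(\tau)\log(\tau/m))$ field operations if the
matrix multiplication exponent $\omega$ exceeds $2$, and in
$\bigO(m\M(\tau)\log(\tau)\log(m))$ operations if $\omega=2$. Here $\M$ is the
cost of polynomial multiplication. These bounds imply those of the original
theorem, and for $\omega>2$ they remove a factor $\log(\sigma)$ from its first
term.

The algorithm is one loop around the classical recursion for a single modulus.
It maintains a redundant generating set and extracts a basis only at the end.
It needs no kernel basis, no change of shift, and no multiplication algorithm
for matrices with unbalanced degrees.
\end{abstract}

\section{Introduction}

\subsection{Context}

Many questions about polynomials over a field $\K$ ask for a vector
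$p=(p_1,\dots,p_m)$ of small degree that satisfies congruences
\[
  p_1f_1+\cdots+p_mf_m\equiv 0 \bmod (X-x)^k .
\]
In Hermite-Pad\'e approximation there is one congruence, of high order, at
$x=0$. In the interpolation step of list decoding or soft decoding of
Reed-Solomon codes there are many congruences, at many points, and one point may
carry several of them.

Jeannerod, Neiger, Schost and Villard \cite{JNSV17} showed how to compute a
minimal basis of solutions for any such system. If the orders $k$ add up to
$\sigma$ and the degree weights add up to $\bigO(\sigma)$, their algorithm takes
$m^{\omega-1}\sigma$ operations up to logarithmic factors. We prove their main
theorem, \cite[Theorem~1.5]{JNSV17}, by a different and more elementary
algorithm.

\subsection{Minimal interpolation bases}

We use the framework of \cite{BL00,JNSV17}. Vectors are rows unless stated
otherwise, $A_i$ is row $i$ of a matrix $A$, and $|s|$ is the sum of the entries
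of a tuple $s$.

\begin{definition}[Interpolant]
Let $E\in\K^{m\times\sigma}$ and $J\in\K^{\sigma\times\sigma}$. A vector
$p\in\K[X]^m$ is an \emph{interpolant for $(E,J)$} if
$p\cdot E:=E_1\,p_1(J)+\cdots+E_m\,p_m(J)$ is zero.
\end{definition}

The interpolants form a submodule of $\K[X]^m$ of codimension at most $\sigma$
over $\K$. This module is therefore free of rank $m$, and the determinant of any
of its bases has degree at most $\sigma$.

For a \emph{shift} $s\in\N^m$, the \emph{$s$-degree} of $p$ is
$\rdeg_s(p)=\max_j(\deg(p_j)+s_j)$, with $\deg(0)=-\infty$. Since $s$ is
nonnegative, $\deg(p)\le\rdeg_s(p)$. The \emph{leading vector} of $p\neq0$ is
the coefficient of $X^{\rdeg_s(p)}$ in $(p_1X^{s_1},\dots,p_mX^{s_m})$. A matrix
$P$ without zero rows is \emph{$s$-reduced} if the leading vectors of its rows
are linearly independent. We write $\rdeg_s(P)$ for the tuple of $s$-degrees of
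the rows. For nonsingular $P$, we have \cite[\S6.3.2]{Kai80}
\begin{equation}\label{eq:det}
  P \text{ is $s$-reduced}\iff |\rdeg_s(P)|=\deg(\det(P))+|s| .
\end{equation}

\begin{definition}[Minimal basis]
An \emph{$s$-minimal basis} of a submodule of $\K[X]^m$ of rank $m$ is an
$s$-reduced $m\times m$ matrix whose rows form a basis of that submodule.
\end{definition}

Throughout, $J$ is an upper triangular Jordan matrix in the \emph{standard
representation} of \cite{JNSV17}. Its blocks are listed as pairs
$(x_i,\sigma_{i,j})$ of an eigenvalue and a size. The $x_i$ are pairwise
distinct, and $\sigma_{i,1}\ge\sigma_{i,2}\ge\cdots$ for each $i$. (That
representation also orders the eigenvalues, which we do not need.)

\subsection{Main result}

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Problem 1} (Minimal interpolation basis).

\emph{Input:} $E\in\K^{m\times\sigma}$, a $\sigma\times\sigma$ Jordan matrix $J$
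in standard representation, and $s\in\N^m$.

\emph{Output:} an $s$-minimal basis of the module of interpolants for $(E,J)$.
\end{minipage}}
\end{center}

As in \cite{JNSV17}, we count operations in $\K$. The exponent $\omega\ge2$ is
such that $m\times m$ matrices over any ring can be multiplied in
$\bigO(m^\omega)$ ring operations. Polynomials of degree at most $d$ can be
multiplied in $\M(d)\ge d$ operations, where $\M(d)/d$ is nondecreasing and
$\M(kd)\le k^2\M(d)$ \cite[Chapter~8]{GG13}. In all cost bounds, $\log(x)$ means
$\max(1,\log_2(x))$.

\begin{theorem}\label{thm:main}
Let $\xi=|s-\min(s)|$ and $\tau=\sigma+\xi$. Problem~1 can be solved
deterministically with
\begin{align*}
  &\bigO\big(m^{\omega-1}\M(\tau)\log(\tau/m)\big) &&\text{if }\omega>2,\\
  &\bigO\big(m\,\M(\tau)\log(\tau)\log(m)\big) &&\text{if }\omega=2
\end{align*}
operations in $\K$. The row degrees of the output add up to at most
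$\sigma+\xi$.
\end{theorem}

Theorem~1.5 of \cite{JNSV17} is the same statement with the bounds
\begin{align*}
  &\bigO\big(m^{\omega-1}\M(\sigma)\log(\sigma)\log(\sigma/m)
     +m^{\omega-1}\M(\xi)\log(\xi/m)\big) &&\text{if }\omega>2,\\
  &\bigO\big(m\M(\sigma)\log(\sigma)\log(\sigma/m)\log(m)^3
     +m\M(\xi)\log(\xi/m)\log(m)^2\big) &&\text{if }\omega=2.
\end{align*}
It follows from Theorem~\ref{thm:main}, because $\tau\le2\max(\sigma,\xi)$ and
$\log(x)\le2\log(m)\log(x/m)$. That paper also has a separate result for
arbitrary matrices $J$ \cite[Theorem~1.4]{JNSV17}, which we neither use nor
reprove.

The only algorithms we take from the literature are the following standard ones.
\begin{itemize}
\item[(T1)] \emph{Block multiplication.} Consider a product of two polynomial
matrices of degree $\bigO(d)$. If two of its three dimensions are at most $\rho$
and the third is at most $n$, it costs $\bigO(\rho^{\omega-1}(\rho+n)\M(d))$.
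\item[(T2)] \emph{Polynomial arithmetic} \cite[Chapters~9 and~10]{GG13}. In
degree $\bigO(d)$, a division with remainder costs $\bigO(\M(d))$. A translation
$f(X)\mapsto f(X-x)$, a subproduct tree of linear factors, and Chinese
remaindering each cost $\bigO(\M(d)\log(d))$.
\item[(T3)] \emph{Gaussian elimination} \cite[\S2.2]{Sto00}. The \emph{rank
profile} of $G\in\K^{r\times n}$ is the set of indices of the rows that are not
combinations of earlier rows. One can compute it, and express every other row
through the earlier rows of the profile, at cost
$\bigO(rn\min(r,n)^{\omega-2})$. If $\omega=2$, there is an extra factor
$\log(\min(r,n))$.
\end{itemize}

\subsection{Overview of the algorithm}

Congruences that share one split modulus of degree $d$ are easy to solve. The
classical recursion handles them for any shift, and its output has degree at
most $d$. We reduce Problem~1 to that case.

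First we pass from the Jordan blocks to the invariant factors of $J$. These
divide one another, so those of degree at most $d$ have a common multiple of
degree $d$. Hence one modulus suffices for each $d=1,2,4,\dots$, and we impose
the congruences in this order.

This alone is too slow, since it ends with $m\times m$ matrices of degree about
$\sigma$. So once $d$ reaches $\tau/m$, each round also sets most rows aside. We
rewrite the remaining congruences as exact equations of degree $d$, with
$\bigO(\sigma/d)$ auxiliary unknowns, and solve these modulo $X^{2d}$. A row of
degree less than $d$ then solves them exactly and is finished. Only about
$\tau/d$ rows can have larger degree, so the dimension shrinks as the degree
grows.

We erase the auxiliary unknowns at the end of each round. The rows then become
dependent, but they still express every interpolant without any excess in
degree. That property is enough to continue, and one Gaussian elimination at the
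very end selects a minimal basis.

\section{Comparison with previous work}

\paragraph{General Jordan matrices.}
Iterative algorithms for Problem~1 go back to \cite{VBB92,BL00}. The algorithm
of \cite{JNSV17} cuts $J$ in halves, and its analysis has four components. These
are a product of matrices with unbalanced row degrees, a change of shift through
the kernel basis algorithm of \cite{ZLS12}, a computation of residuals that
distinguishes cases by the sizes and repetitions of the blocks, and a base case
by Krylov linearization. None of the four is needed here.

The algorithm of \cite{JNSV16} returns the shifted Popov basis, at a cost that
does not depend on $\xi$. Our theorem provides neither feature. That algorithm
calls the one of \cite{JNSV17} as a subroutine, and the extensions to other
moduli in \cite{Nei16,NV17} build on it in turn. We know of no earlier proof for
all Jordan matrices that avoids the components listed above.

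\paragraph{Approximant bases.}
The closest work concerns nilpotent $J$. The plan of doubling the degree while
setting finished rows aside is due to Zhou and Labahn \cite{ZL12}, who use the
overlapping linearization of Storjohann \cite{Sto06}. Jeannerod, Neiger and
Villard \cite[Theorem~1.3]{JNV20} extended it to arbitrary orders, and for
nilpotent $J$ they already save a logarithmic factor over \cite{JNSV17}. They
also dispose of the congruences of low order first, in logarithmically many
groups \cite[Section~4]{JNV20}, as we do. They note that it is unclear how to
generalize the overlapping linearization to other eigenvalues.

We keep this plan and do without the overlapping linearization. Two choices make
that possible. The invariant factors supply one modulus per round. Redundant
generators let each round build its own linearization, which need not be related
to that of the previous round.

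\paragraph{Other ingredients.}
The remaining ideas are known, and we prove what we use of them. The recursion
for one modulus comes from \cite{BL94,BL97,GJV03}; see \cite{HNS19} for the
version with distinct points. Quotients are treated as extra unknowns in
\cite{Nei16,RS16}, and our carries are a form of the partial linearization of
\cite[Section~6]{GSSV12}. The kernel algorithms of \cite{SV05,ZLS12} use the
fact that approximants of low degree are exact solutions, and they count the
other rows through a sum of degrees. The final selection is the usual
minimalization of a Gr\"obner basis.

\section{A doubling algorithm}

Let $D$ be the power of two with $\sigma\le D<2\sigma$. We work with the
following form of the equations.

\begin{definition}[Dyadic system]
A \emph{dyadic system} of size $\sigma$ in $m$ unknowns has one \emph{level}
\[
  pF_d\equiv0 \bmod \nu_d
\]
for each $d\in\{1,2,4,\dots,D\}$. Here $\nu_d$ is a product of $d$ given monic
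linear factors, and $F_d\in\K[X]^{m\times n_d}$ has degree less than $d$. We
allow $n_d=0$, and we require $\sum_d d\,n_d\le2\sigma$.
\end{definition}

The solutions form a module $\I$ of rank $m$, since $\I$ contains
$(\prod_d\nu_d)\K[X]^m$.

\begin{proposition}\label{prop:main}
Consider a dyadic system of size $\sigma$ in $m\le\sigma$ unknowns, a shift
$s\in\N^m$, and an integer $\tau\ge\sigma+|s|$. Algorithm~1 returns an
$s$-minimal basis of $\I$ within the cost bounds of Theorem~\ref{thm:main}.
\end{proposition}

The algorithm calls three subroutines, which are treated in the later sections
independently of this one.
\begin{itemize}
\item \textsc{OneModulus}$(G,\nu,t)$, in Proposition~\ref{prop:one}, returns a
basis $P$ of $\{u: uG\equiv0\bmod\nu\}$ and a shift $t'$ such that
$\rdeg_t(wP)=\rdeg_{t'}(w)$ for all $w$.
\item \textsc{Carries}$(d)$, in Lemma~\ref{lem:carries}, rewrites the levels
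above $d$ as an equation $pH+qC=0$ whose matrices have degree at most $d$. The
unknown $q$ has $k\le2\sigma/d$ entries.
\item \textsc{Select}$(S,s)$, in Lemma~\ref{lem:select}, picks an $s$-minimal
basis among the rows of $S$.
\end{itemize}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (\textsc{DoublingBasis}).

\emph{Input:} a dyadic system $(F_d,\nu_d)_d$, a shift $s$, and $\tau$, as in
Proposition~\ref{prop:main}.

\emph{Output:} an $s$-minimal basis of $\I$.
\begin{enumerate}
\item[\textbf{1.}] $A\leftarrow I_m$;\quad $t\leftarrow s$;\quad
  $R\leftarrow$ the matrix with no rows
\item[\textbf{2.}] For $d=1,2,4,\dots,D$:
  \begin{enumerate}
  \item[\textbf{a.}] $(P,t)\leftarrow\textsc{OneModulus}(AF_d,\nu_d,t)$;\quad
    $A\leftarrow PA$
  \item[\textbf{b.}] If $md<\tau$, go to the next value of $d$
  \item[\textbf{c.}] $(H,C)\leftarrow\textsc{Carries}(d)$\\[2pt]
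    $([\,P\mid Q\,],t)\leftarrow\textsc{OneModulus}\Big(
    \begin{bmatrix}AH\\C\end{bmatrix},X^{2d},(t,0,\dots,0)\Big)$,
    where $Q$ has $k$ columns\\[2pt]
    $A\leftarrow PA$
  \item[\textbf{d.}] Move each row $A_i$ with $t_i<d$ from $A$ to $R$, and
    delete its entry $t_i$ from $t$
  \end{enumerate}
\item[\textbf{3.}] Return
  $\textsc{Select}\Big(\begin{bmatrix}R\\A\end{bmatrix},s\Big)$
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Correctness.} We show that the following properties hold after each step.
\begin{itemize}
\item[(I1)] $\rdeg_s(uA)\le\rdeg_t(u)$ for every vector $u$.
\item[(I2)] The rows of $R$ lie in $\I$. The rows of $A$ satisfy all the levels
that Step~2.a has treated so far.
\item[(I3)] Every $p\in\I$ can be written $p=\sum_iv_iR_i+uA$, where
$\rdeg_s(v_iR_i)\le\rdeg_s(p)$ for all $i$ and $\rdeg_t(u)\le\rdeg_s(p)$.
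\end{itemize}
They are clear after Step~1. Suppose that they hold before some step, and fix
$p$ and $u$ as in (I3). Then $uA\in\I$ by (I2), and $\deg(uA)\le\rdeg_s(p)$ by
(I1). We write $A'$ and $t'$ for the updated values.

In Step~2.a, the rows of $A'=PA$ satisfy level $d$ as well as the earlier
levels, which gives (I2). For (I1), we have
$\rdeg_s(wA')\le\rdeg_t(wP)=\rdeg_{t'}(w)$ for all $w$. For (I3), $uA\in\I$
implies $uAF_d\equiv0\bmod\nu_d$. Hence $u=wP$ for some $w$, and then $uA=wA'$
and $\rdeg_{t'}(w)=\rdeg_t(u)$.

In Step~2.c, (I2) is preserved because $A'$ is a left multiple of $A$. For all
$w$ we have
\begin{equation}\label{eq:weights}
  \rdeg_{t'}(w)=\max\big(\rdeg_t(wP),\,\deg(wQ)\big),
\end{equation}
and (I1) follows as before. Since $uA\in\I$, Lemma~\ref{lem:carries} provides
$q$ with $uAH+qC=0$ and $\deg(q)\le\deg(uA)\le\rdeg_s(p)$. Hence
$(u,q)=(wP,wQ)$ for some $w$. Then $uA=wA'$, and $\rdeg_{t'}(w)\le\rdeg_s(p)$ by
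\eqref{eq:weights}. This proves (I3).

Now consider Step~2.d, with $A$ and $t$ as left by Step~2.c. For each $i$ we
have $A_iH+Q_iC\equiv0\bmod X^{2d}$. Both $A_i$ and $Q_i$ have degree at most
$t_i$, by (I1) and \eqref{eq:weights}. If $t_i<d$, then $A_iH+Q_iC$ has degree
less than $2d$, so it is zero. By Lemma~\ref{lem:carries}, $A_i$ then satisfies
the levels above $d$, and by (I2) it lies in $\I$. The term $u_iA_i$ has
$s$-degree at most $\rdeg_s(p)$ by (I1), so it can join the first sum in (I3).
Moving $A_i$ to $R$ therefore preserves all three properties.

After the last round, all rows of $R$ and $A$ lie in $\I$. By (I1) and (I3),
together they satisfy the hypothesis of Lemma~\ref{lem:select}, so Step~3
returns an $s$-minimal basis.

\smallskip
\emph{Cost.} Put $L=1$ if $\omega>2$ and $L=\log(m)$ if $\omega=2$. Let $d_0$ be
the least power of two with $md_0\ge\tau$. Since $m\le\tau$, we have
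$md_0<2\tau$. We use Proposition~\ref{prop:one}(iii) in two ways.
\begin{itemize}
\item Round $d$ raises the degree of $A$ by at most $3d$. Hence all matrices
computed in that round have degree $\bigO(d)$.
\item All executions of Step~2.a together raise $|t|$ by at most
$\sum_d d\,n_d\le2\sigma$. Each execution of Step~2.c raises it by at most
$2dk\le4\sigma$.
\end{itemize}

In a round with $d<d_0$, the matrix $A$ has $m$ rows, and the cost is
$\bigO(Lm^{\omega-1}(m+n_d)\M(d)\log(d))$. We have $\M(d)\le d\,\M(d_0)/d_0$ and
$\sum_{d<d_0}(m+n_d)d\le md_0+2\sigma\le3md_0$. So these rounds together cost
\[
  \bigO\big(Lm^\omega\M(d_0)\log(d_0)\big)
  \subseteq\bigO\big(Lm^{\omega-1}\M(\tau)\log(\tau/m)\big).
\]

Next consider the round $d=2^hd_0$, where $h\ge0$. Since $d<2\sigma\le2md_0$, we
have $2^h<2m$. If $h=0$, the round starts with $m$ rows in $A$. Otherwise
Step~2.c has run $h$ times, so $|t|\le(4h+2)\tau$, and the previous round has
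left only entries $t_i\ge d/2$. In both cases $A$ starts with at most
$(8h+4)m/2^h$ rows. Moreover, $n_d$ and $k$ are at most $2\sigma/d\le2m/2^h$.

Thus every dimension in this round, other than the number $m$ of unknowns, is
$\bigO(\rho)$ with $\rho=(h+1)m/2^h\le m$. By (T1) and
Proposition~\ref{prop:one}, the four products and the two calls to
\textsc{OneModulus} cost
\begin{equation}\label{eq:round}
  \bigO\big(m\rho^{\omega-1}\M(d)+L\rho^\omega\M(d)\log(d)\big).
\end{equation}
Here $\M(d)\le d\,\M(2\tau)/(2\tau)\in\bigO(2^h\M(\tau)/m)$ and
$\log(d)\in\bigO((h+1)\log(\tau/m))$. So \eqref{eq:round} is in
\[
  \bigO\left(m^{\omega-1}\M(\tau)\left(
  \frac{(h+1)^{\omega-1}}{2^{(\omega-2)h}}
  +\frac{(h+1)^{\omega+1}}{2^{(\omega-1)h}}\,L\log(\tau/m)\right)\right).
\]
Summed over $h$, the second fraction gives $\bigO(1)$. The first gives
$\bigO(1)$ if $\omega>2$, and $\bigO(\log(m)^2)$ if $\omega=2$. As $m\le\tau$,
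the total is within the stated bounds.

Finally, Step~2.c adds at most $2m/2^h$ rows in the round $d=2^hd_0$. Step~3
thus receives at most $5m$ rows. Its elimination costs $\bigO(Lm^\omega)$, and
locating the leading vectors takes at most one zero test per computed
coefficient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Subtracting a constant from $s$ does not affect $s$-reducedness, so we assume
$|s|=\xi$. By \eqref{eq:det}, the $s$-degrees of the rows of any $s$-minimal
basis add up to at most $\sigma+\xi$. The same then holds for their degrees.

If $m\le\sigma$, Lemma~\ref{lem:dyadic} turns $(E,J)$ into a dyadic system, and
we apply Proposition~\ref{prop:main}. The conversion costs
$\bigO(m\M(\sigma)\log(\sigma))$, which is within the bound for $\omega=2$. It
is also within the bound for $\omega>2$, since then
$m\log(m)\in\bigO(m^{\omega-1})$ and $\log(\sigma)\le2\log(m)\log(\tau/m)$.

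If $m>\sigma$, we apply Lemma~\ref{lem:elim} to $E$ and $s$. It gives a constant
matrix $U$ and a set $\pi$ of $m'\le\sigma$ indices, with
$(wU)\cdot E=w_\pi\cdot E_\pi$ for all $w$; the subscript selects the entries or
rows indexed by $\pi$. If $m'=0$, we return $I_m$. Otherwise we compute an
$s_\pi$-minimal basis for $(E_\pi,J)$ as above, with the same $\tau$. Let $W$ be
$I_m$ with its $\pi\times\pi$ block replaced by this basis.

Then $W$ is $s$-reduced, and $WU$ is a basis of the interpolants for $(E,J)$.
The two matrices have the same $s$-row degrees and the same determinantal
degree, so $WU$ is $s$-reduced by \eqref{eq:det}. Forming $WU$ takes no
arithmetic, because its rows are those of $W$ at indices in $\pi$ and those of
$U$ elsewhere. The elimination is within the stated bounds by (T3). So is the
smaller instance, because
$m'\log(\tau/m')\le m'\log(\tau/m)+m'\log_2(m/m')\le2m\log(\tau/m)$.
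\end{proof}

\begin{remark}
Suppose that $\omega>2$ and $m\le\sigma$. Using $\M(d)\le4^h\M(d_0)$ in the
second term of \eqref{eq:round} gives the finer total
\[
  \bigO\big(m^{\omega-1}\M(\tau)
  +m^\omega\M(\lceil\tau/m\rceil)\log(\tau/m)+m\M(\sigma)\log(\sigma)\big).
\]
This is within the refined bound of \cite[Proposition~3.1]{JNSV17} for that
case.
\end{remark}

\section{Congruences with a common modulus}

This section presents the classical recursion of \cite{BL94,BL97,GJV03}, in the
form used above.

\begin{proposition}\label{prop:one}
Let $d$ be a power of two, and let $\nu$ be a product of $d$ given monic linear
factors, not necessarily distinct. Let $G\in\K[X]^{r\times n}$ have degree
$\bigO(d)$, and let $t\in\N^r$. There is an algorithm \textsc{OneModulus} that
returns $P\in\K[X]^{r\times r}$ and $t'\in\N^r$ such that
\begin{itemize}
\item[(i)] the rows of $P$ form a basis of $\{u\in\K[X]^r: uG\equiv0\bmod\nu\}$;
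\item[(ii)] $\rdeg_t(wP)=\rdeg_{t'}(w)$ for all $w\in\K[X]^r$;
\item[(iii)] $\deg(P)\le d$ and $|t'|\le|t|+nd$.
\end{itemize}
It uses $\bigO(r^{\omega-1}(r+n)\M(d)\log(d))$ operations, with an extra factor
$\log(r)$ if $\omega=2$.
\end{proposition}

The base case is an elimination that respects the shift.

\begin{lemma}\label{lem:elim}
Given $G\in\K^{r\times n}$ and $t\in\N^r$, one application of (T3) yields a set
$\pi$ of at most $n$ row indices and an invertible $U\in\K^{r\times r}$ such that
\begin{itemize}
\item the rows of $G$ indexed by $\pi$ are linearly independent;
\item $U_i$ is the $i$th unit vector for $i\in\pi$, and $U_iG=0$ for
$i\notin\pi$;
\item $\rdeg_t(wU)=\rdeg_t(w)$ for all $w\in\K[X]^r$.
\end{itemize}
\end{lemma}

\begin{proof}
Number the rows so that $t$ is nondecreasing, and let $\pi$ be the rank profile
of $G$. For $i\notin\pi$, let $U_i$ be the relation, with $i$th entry $1$, that
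expresses $G_i$ through earlier rows. Then $U$ is unit lower triangular. Entry
$j$ of $wU$ is a $\K$-linear combination of the $w_i$ with $i\ge j$, and these
indices satisfy $t_i\ge t_j$. Hence $\rdeg_t(wU)\le\rdeg_t(w)$. The same
argument for $U^{-1}$ gives equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We first reduce $G$ modulo $\nu$. If $\nu=X-x$, then $G$ is now constant, and we
apply Lemma~\ref{lem:elim}. A vector $u=wU$ satisfies $uG\equiv0\bmod\nu$
exactly when $X-x$ divides $w_i$ for all $i\in\pi$. We obtain $P$ by multiplying
the rows of $U$ indexed by $\pi$ by $X-x$, and we obtain $t'$ by adding $1$ to
the corresponding entries of $t$. Properties (i)--(iii) follow from the lemma.

If $d>1$, we split $\nu=\nu'\nu''$ into factors of degree $d/2$ and compute
\[
  (P_1,t^*)=\textsc{OneModulus}(G,\nu',t),\qquad
  (P_2,t')=\textsc{OneModulus}(P_1G/\nu',\nu'',t^*).
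\]
We return $P=P_2P_1$ and $t'$. We have $uG\equiv0\bmod\nu$ exactly when $u=vP_1$
for some $v$ with $vP_1G/\nu'\equiv0\bmod\nu''$. This proves (i). For (ii), we
have $\rdeg_t(wP_2P_1)=\rdeg_{t^*}(wP_2)=\rdeg_{t'}(w)$. The bounds in (iii) add
up over the two calls.

All the moduli come from one subproduct tree. Outside its two recursive calls, a
call in degree $d$ costs $\bigO(r^{\omega-1}(r+n)\M(d))$ by (T1) and (T2). There
are $\log_2(d)$ layers of such calls, and $d$ leaves whose cost is given by
(T3). The bound follows because $\M(d)/d$ is nondecreasing.
\end{proof}

\section{Rewriting the equations}

\subsection{From Jordan blocks to a dyadic system}

\begin{lemma}\label{lem:dyadic}
Given $E$ and $J$ as in Problem~1, one can compute in
$\bigO(m\M(\sigma)\log(\sigma))$ operations a dyadic system of size $\sigma$
whose solutions are the interpolants for $(E,J)$.
\end{lemma}

\begin{proof}
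Consider a block $(x,\ell)$ of $J$. Identify $(e_0,\dots,e_{\ell-1})\in\K^\ell$
with $\sum_ae_a(X-x)^a$. Right multiplication by the block becomes
multiplication by $X$ modulo $(X-x)^\ell$. In this way, the columns of $E$ that
belong to the block $(x_i,\sigma_{i,j})$ define a column
$f_{i,j}\in\K[X]^{m\times1}$. A vector $p$ is an interpolant exactly when
$pf_{i,j}\equiv0\bmod(X-x_i)^{\sigma_{i,j}}$ for all $i,j$.

For each $j$, put $\mu_j=\prod_i(X-x_i)^{\sigma_{i,j}}$, where $i$ ranges over
the eigenvalues with at least $j$ blocks. Chinese remaindering merges the
congruences of index $j$ into a single one, $pf_j\equiv0\bmod\mu_j$, with
$\deg(f_j)<\deg(\mu_j)$. The degrees of the $\mu_j$ add up to $\sigma$. Since
the blocks are sorted by size, $\mu_{j+1}$ divides $\mu_j$.

Level $d$ consists of the $n_d$ indices $j$ with $d/2<\deg(\mu_j)\le d$, so that
$\sum_dd\,n_d\le2\sigma$. Let $\mu$ be the modulus of largest degree in this
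level, or $\mu=1$ if the level is empty. Put $\nu_d=X^{d-\deg(\mu)}\mu$. Every
$\mu_j$ of the level divides $\nu_d$, and we let $F_d$ have the columns
$f_j\nu_d/\mu_j$. This does not change the solutions.

By (T2), the translations and the Chinese remaindering cost
$\bigO(\M(\sigma)\log(\sigma))$ per row of $E$. Forming the matrices $F_d$ costs
$\bigO(\sum_dm\,n_d\M(d))\subseteq\bigO(m\M(\sigma))$.
\end{proof}

\subsection{Linearization with carries}

\begin{lemma}\label{lem:carries}
Consider a dyadic system of size $\sigma$ and a power of two $d\le D$. From the
coefficients of the system, one can read off matrices $H\in\K[X]^{m\times k}$
and $C\in\K[X]^{k\times k}$ of degree at most $d$, with $k\le2\sigma/d$, such
that the following hold for all $p\in\K[X]^m$.
\begin{itemize}
\item If $pH+qC=0$ for some $q\in\K[X]^k$, then $p$ satisfies all levels above
$d$.
\item If $p$ satisfies all levels above $d$, then $pH+qC=0$ for some
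$q\in\K[X]^k$ with $\deg(q)\le\deg(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take one congruence $pf\equiv0\bmod\nu$ of a level $\ell d>d$. Cut $f$ and $\nu$
into pieces of degree at most $d$:
\[
  f=\sum_{0\le i<\ell}f^{(i)}X^{id},\qquad
  \nu=\sum_{0\le i<\ell}\nu^{(i)}X^{id}.
\]
Introduce $\ell$ unknowns, a quotient $y$ and carries $c_1,\dots,c_{\ell-1}$,
and put $c_0=c_\ell=0$. Consider the $\ell$ equations
\begin{equation}\label{eq:carry}
  pf^{(i)}+y\,\nu^{(i)}+c_i-X^dc_{i+1}=0\qquad(0\le i<\ell).
\end{equation}
Multiplying equation $i$ by $X^{id}$ and summing gives $pf+y\nu=0$.

Conversely, suppose that $\nu$ divides $pf$, and put $y=-pf/\nu$. Then
$\deg(y)\le\deg(p)$. The polynomials $g_i=pf^{(i)}+y\nu^{(i)}$ have degree at
most $\deg(p)+d$, and $\sum_ig_iX^{id}=0$. Hence \eqref{eq:carry} is solved by
\[
  c_i=\sum_{j<i}g_jX^{(j-i)d}=-\sum_{j\ge i}g_jX^{(j-i)d}.
\]
The second sum shows that $c_i$ is a polynomial. The first shows that
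$\deg(c_i)\le\deg(p)$.

Let $pH+qC=0$ collect the equations \eqref{eq:carry} for all congruences of the
levels above $d$, with separate unknowns for each congruence. There are
$k=\sum_{d'>d}n_{d'}d'/d\le2\sigma/d$ equations, and as many entries in $q$.
\end{proof}

\section{Selecting a minimal basis}

\begin{lemma}\label{lem:select}
Let $\I\subseteq\K[X]^m$ be a submodule of rank $m$, let $s\in\N^m$, and let $S$
be a matrix whose rows lie in $\I$. Suppose that every $p\in\I$ can be written
$p=\sum_iv_iS_i$ with $\rdeg_s(v_iS_i)\le\rdeg_s(p)$ for all $i$. Then the
following procedure \textsc{Select} returns an $s$-minimal basis of $\I$:
discard the zero rows of $S$, sort the others by nondecreasing $s$-degree, and
keep those indexed by the rank profile of the matrix of their leading vectors.
\end{lemma}

\begin{proof}
Let $B$ consist of the rows that are kept. Their leading vectors are
independent, so $B$ is $s$-reduced and has at most $m$ rows.

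Let $p\in\I$ be nonzero, of $s$-degree $\delta$. By hypothesis, its leading
vector is a linear combination of leading vectors of rows of $S$ of $s$-degree
at most $\delta$. Because the rows are sorted, it is also a combination of
leading vectors of rows $B_i$ of $s$-degree at most $\delta$. Subtracting from
$p$ the same combination of the vectors $X^{\delta-\rdeg_s(B_i)}B_i$ leaves an
element of $\I$ of smaller $s$-degree. By induction on $\delta$, the rows of $B$
generate $\I$. Since $\I$ has rank $m$, there are exactly $m$ of them, and they
form a basis.
\end{proof}

\end{document}
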